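\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{BUDS Revisited: The Exact Privacy of Iterative Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of BUDS, by Sengupta, Paul and Mishra, says that iterative shuffling of $t$ batches of about $n_1$ rows by $S$ shufflers is differentially private with budget $\epsilon_0=\ln[t/(n_1-1)^S]$. No proof at full strength is given here, because under the standard definition of differential privacy the theorem is false: no finite budget works. Short proofs are given for what remains true. The number $t/(n_1-1)^S$ is a ratio of two probabilities that do not involve the data. The mechanism is private exactly when neighbouring databases are required to have the same histogram in every shuffled block, and the best budget is then $0$. Finally, at the advertised value $\epsilon_0\approx0.02$, every $\epsilon_0$-private counting mechanism violates the BUDS loss bound on some input with probability above $0.49$.
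\end{abstract}

\section{Introduction}
People who contribute to a survey want the analyst to learn about the population without learning their own answers. Differential privacy (DP) expresses this wish by asking that the distribution of the report change little when one record changes \cite{dmns,dr}.

BUDS \cite{buds} aims to meet this requirement by permuting the data. Its main result, Theorem 2 there, is the following statement, called the \emph{BUDS claim} below.
\begin{quote}
With $S>1$ shufflers and $t$ batches of nearly equal sizes $n_1,\dots,n_t$, iterative shuffling is $\epsilon_0$-DP, where
\begin{equation}\label{budget}
\epsilon_0=\ln\frac{t}{(n_1-1)^S}.
\end{equation}
\end{quote}
Formula \eqref{budget} is the one in the abstract and the proof of \cite{buds}. The display in the theorem itself also puts $t$ under the exponent $S$. The difference does not affect the refutation, since the claim fails for every finite budget. It therefore has no proof, simple or otherwise, and this work instead determines how much of it can be proved.

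The contributions are these:
\begin{itemize}
\item A counterexample to the claim for every choice of parameters (Theorem \ref{false}).
\item A short derivation of the ratio computed in \cite{buds}, including a reason for adding the ratios of different batches (Theorem \ref{ratio}).
\item A description of all notions of neighbouring databases under which the claim is true, with the optimal budget (Theorem \ref{exact}).
\item A proof that no other mechanism can meet both the advertised budget and the advertised loss bound (Theorem \ref{loss}).
\end{itemize}

Section \ref{rw} reviews earlier work and Section \ref{arch} defines the mechanism. Sections \ref{priv} and \ref{util} treat privacy and utility, and rely on no outside result. Section \ref{res} gives numerical examples.

\section{Related Work}\label{rw}
Warner \cite{warner} protected survey participants by randomising each answer, and Dwork et al.\ \cite{dmns} later gave the general privacy definition used here. Erlingsson et al.\ \cite{amp} and Cheu et al.\ \cite{cheu} showed that shuffling strengthens the privacy of randomised answers. Their results need noise before the shuffle. Balcer and Cheu \cite[Section 4]{bc} proved that if a single-message shuffle protocol is $\epsilon$-DP, then its local randomiser is already $\epsilon$-DP.

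BUDS \cite{buds} shuffles groups of attributes separately and uses a deterministic encoding. Its claim is restated by Sengupta and Mishra \cite[Theorem 3.1]{fair}, who derive a further budget from it. I know of no derivation other than the original one. The count in Theorem \ref{ratio} is that of \cite{buds}, with the cancelling factors removed.

The closest work concerns data swapping. Zhu et al.\ \cite[Section 5.2]{zhu} point out that swapping is not DP because it cannot create a value absent from its input. Theorem \ref{false} applies this familiar argument to BUDS. Bailie, Gong and Meng \cite{bgm} prove that a swapping algorithm is DP among databases sharing the statistics it preserves. Meehan et al.\ \cite{meehan} define privacy with respect to reorderings within groups of people. Theorem \ref{exact} takes its viewpoint from these two works, in the easy case of uniform permutations. The obstruction from exactly reported zero counts, used in Theorem \ref{loss}, is also known; see for example \cite[Appendix C]{opal}. The techniques are thus standard, and the contribution is their use to correct the BUDS claim.

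\section{Architecture}\label{arch}
\subsection{Encoding and Query}
A database $X$ has $n$ rows, one for each participant. One-hot encoding renames values in a deterministic, one-to-one way, so values are identified with their encodings. The attributes needed by the query are tied into a single attribute. The query asks for the number $c(X)$ of rows whose tied attribute satisfies a given condition. The condition is assumed to hold for some possible value and to fail for another.

\subsection{Shuffling}
The attributes are split into $S$ groups, and the row positions into batches $B_1,\dots,B_t$ of sizes $n_i\ge2$. Each row thus has $S$ \emph{parts}, one per group. The \emph{block} $(i,s)$ lists the $s$th parts of the rows in $B_i$. Its \emph{histogram} records how often each value occurs in it.

\emph{Iterative shuffling} (IS) permutes every block uniformly and independently. This is the probability model of the calculation in \cite{buds}; the choice of which shuffler handles which block does not affect it. In symbols,
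\[
\mathcal R(X)=\pi X,\qquad \pi\text{ uniform in the group }G=\prod_{i=1}^t\operatorname{Sym}(B_i)^S .
\]
\emph{Cumulative iterative shuffling} (CIS) instead shuffles all of $B_1\cup\dots\cup B_i$ at step $i$. In both cases the reported count $c'$ is the value of $c$ on the shuffled database. Batches and groups are fixed unless stated otherwise.

\section{Privacy}\label{priv}
Let $\sim$ be a nonempty symmetric relation on databases. A mechanism $M$ is \emph{$(\epsilon,\delta)$-DP for $\sim$} if
\begin{equation}\label{dp}
P(M(X)\in A)\le e^{\epsilon}P(M(X')\in A)+\delta
\end{equation}
for all $X\sim X'$ and all events $A$. The case $\delta=0$ is called $\epsilon$-DP. When no relation is named, the standard one is meant: $X$ and $X'$ differ in one row. The first theorem refutes the BUDS claim, and also the claim about CIS in Theorem 1 of \cite{buds}.

\begin{theorem}[No Finite Budget]\label{false}
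For every real $\epsilon$ and every $\delta<1$, neither IS nor CIS is $(\epsilon,\delta)$-DP. This remains so if only the count $c'$ is released.
\end{theorem}

\begin{proof}
Take $X$ with $c(X)=0$, and change one row to get $X'$ with $c(X')=1$. Shuffling only reorders the values of the tied attribute, so $c'=c$ always. The event $c'=0$ therefore has probability $1$ under $X$ and $0$ under $X'$. Inequality \eqref{dp} would give $1\le\delta$.
\end{proof}

The proof uses nothing about the distribution of the permutations. It still applies if the shufflers are biased, or if the batches and groups are random and secret.

The next theorem recovers what the argument in \cite{buds} computes. Mark one row in each batch. Say that a marked row \emph{stays} if all its $S$ parts keep their position, and \emph{leaves} if none does.

\begin{theorem}[The Ratio of IS]\label{ratio}
For the marked row of batch $i$,
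\[
RR_i:=\frac{P(\text{it stays})}{P(\text{it leaves})}=\frac1{(n_i-1)^S}.
\]
Moreover,
\[
RR_\infty:=\frac{P(\text{one marked row stays and the others leave})}{P(\text{all marked rows leave})}=\sum_{i=1}^t RR_i .
\]
In particular, $\ln RR_\infty=\epsilon_0$ when the batches have equal size.
\end{theorem}

\begin{proof}
The destinations of the row's parts form a uniform point of $B_i^S$. One point means staying and $(n_i-1)^S$ points mean leaving, which gives $RR_i$. Now split the numerator of $RR_\infty$ according to the batch $i$ whose row stays. By independence, the factors from the other batches cancel against the denominator, and the $i$th term is $RR_i$.
\end{proof}

For unequal batches, the sum lies between $t/(\max_i n_i-1)^S$ and $t/(\min_i n_i-1)^S$.

The invalid step in \cite{buds} is to read $\ln RR_\infty$ as a privacy budget. The ratio compares two events concerning the permutation, whereas \eqref{dp} compares one output event under two inputs. The latter comparison has the following complete answer.

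\begin{theorem}[Exact Privacy of IS]\label{exact}
Let $S\ge1$, let the batch sizes be arbitrary, and let $\sim$ be any nonempty symmetric relation on databases with $n$ rows. Then IS is $\epsilon$-DP for $\sim$ if and only if $\epsilon\ge0$ and every pair $X\sim X'$ has the same histogram in each block.
\end{theorem}

\begin{proof}
If the histograms of $X$ and $X'$ agree, then $X'=\sigma X$ for some $\sigma\in G$. Since $\pi\sigma$ is uniform when $\pi$ is, $\mathcal R(X')$ and $\mathcal R(X)$ have the same distribution. So \eqref{dp} holds for every $\epsilon\ge0$.

Conversely, suppose \eqref{dp} holds with $\delta=0$, and let $X\sim X'$. Take $A$ to be the set of databases with the histograms of $X$. Shuffling preserves histograms, so the left side is $1$, while the right side is $e^\epsilon$ if $X'\in A$ and $0$ otherwise. Hence $X'\in A$ and $\epsilon\ge0$.
\end{proof}

Thus the BUDS claim holds for $\sim$ precisely when $t\ge(n_1-1)^S$ and neighbours differ only by rearrangements inside blocks. Whenever it holds, the first paragraph of the proof establishes it, with $\epsilon_0$ improved to $0$.

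This reading has some support in \cite{buds}, whose Section 5 treats a sub-database and its shuffled copy as adjacent. It hides which member of a batch supplied which value, given the histograms. It is not standard DP: an observer who knows the other rows of a batch can recover the remaining row by subtracting histograms.

\section{Utility}\label{util}
The loss bound stated in \cite{buds} is
\begin{equation}\label{lossbound}
|c-c'|\le a\,c',
\end{equation}
with $a=|e^{\epsilon_0}-1|$. IS satisfies it, since $c'=c$. One might hope to add noise and obtain DP while keeping this bound. The next theorem rules that out whenever $\epsilon_0<\ln2$, that is, whenever $a<1$.

\begin{theorem}[Privacy Against Loss]\label{loss}
Let $0\le a<1$. Suppose an $(\epsilon,\delta)$-DP mechanism outputs a real number $c'$ that, on every input, satisfies \eqref{lossbound} with probability at least $1-\beta$. Then
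\[
\beta\ge\frac{1-\delta}{1+e^{\epsilon}}.
\]
\end{theorem}

\begin{proof}
Take neighbours $X,X'$ with counts $0$ and $1$. On $X$, the bound reads $|c'|\le ac'$ and forces $c'=0$. On $X'$, the output $c'=0$ violates the bound. Therefore
\[
1-\beta\le P_X(c'=0)\le e^\epsilon P_{X'}(c'=0)+\delta\le e^\epsilon\beta+\delta. \qedhere
\]
\end{proof}

If the loss bound is given up, standard DP with any budget $\epsilon\ge0$ follows from randomised response \cite{warner}. Let the rows take values in a finite set $D$. Before shuffling, independently replace each row $x$ by a random $y\in D$, giving weight $e^\epsilon$ to $y=x$ and weight $1$ to every other value. The total weight does not depend on $x$. Changing one input row therefore changes the probability of each noisy database by a factor of at most $e^\epsilon$. This gives \eqref{dp} with $\delta=0$ for each fixed $\pi$, and averaging over $\pi$ preserves it. This is a different mechanism from BUDS, and its guarantee comes from the added noise.

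\section{Result and Discussion}\label{res}
\textbf{Example.} The headline setting of \cite{buds} has $10^6$ rows, $t=10000$, $n_1=100$ and $S=2$. Then $e^{\epsilon_0}=10000/9801$, so $\epsilon_0\approx0.02$. Let the query count positive medical tests, and suppose the analyst knows that everyone other than Asha tested negative. The report is $1$ if Asha tested positive and $0$ otherwise, so it reveals her result with certainty. By Theorem \ref{loss}, any replacement that really is $\epsilon_0$-DP violates \eqref{lossbound} on some input with probability at least $9801/19801>0.49$.

Table \ref{values} revisits three settings from Table 3 of \cite{buds}, taking the listed batch size as $n_1$. In the first, formula \eqref{budget} is negative, so the claim fails under every nonempty neighbour relation.

\begin{table}[htbp]
\centering
\caption{Reported and actual budgets of IS}\label{values}
\begin{tabular}{|c|c|c|c|c|c|c|}
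\hline
 & & & Reported & Formula & \multicolumn{2}{c|}{Best budget when neighbours}\\
$t$ & $n_1$ & $S$ & in \cite{buds} & \eqref{budget} & differ in one row & share histograms\\
\hline
130 & 7 & 3 & 0.50 & $-0.51$ & $\infty$ & 0\\
1000 & 11 & 3 & 0 & 0 & $\infty$ & 0\\
10000 & 100 & 2 & 0.02 & 0.02 & $\infty$ & 0\\
\hline
\end{tabular}
\end{table}

\section{Future Scope and Conclusion}
Guarantees derived from the BUDS claim, such as \cite[Theorem 3.2]{fair}, need to be re-examined. Variants that add noise require their own analysis and are not refuted by Theorem \ref{false}.

Iterative shuffling reveals the histogram of every block and nothing more. Consequently the main theorem of BUDS is false for standard differential privacy, while the mechanism is $0$-DP among databases with the same block histograms. The quantity $t/(n_1-1)^S$ has a short derivation, but it does not measure the privacy loss in either case.

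\end{document}
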